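# The Worst-Case Efficiency of Robust Graphical Lasso Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graphical lasso (Glasso) is usually made robust by feeding it a covariance matrix built from pairwise robust correlations. The efficiency of the resulting estimator depends on the unknown precision matrix. We ask on which graphs it is bounded away from zero, and give the complete answer for the four usual rank-based plug-ins as the penalty tends to zero. The Quadrant correlation is uniformly efficient only on graphs without edges, Spearman's exactly on forests, Kendall's exactly on graphs without a $K_4$ minor, and the Gaussian rank correlation on all graphs. No pairwise plug-in with bounded influence does better than Kendall's. On a graph with a $K_4$ minor, the gross-error sensitivity needed to reach a fixed efficiency grows like the logarithm of the condition number.

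## 1 Introduction

Let $X\sim N(0,\Sigma)$ be $p$-variate with precision matrix $\Omega=\Sigma^{-1}$. The off-diagonal support of $\Omega$ is the conditional independence graph of $X$. Given a scatter functional $S$ and a penalty $\lambda>0$, the Glasso functional (Yuan and Lin, 2007; Friedman et al., 2008) is

$$T_\lambda(F)=\operatorname*{arg\,min}_{K\succ0}\Big\{-\log\det K+\operatorname{tr}(S(F)K)+\lambda\sum_{j\ne k}|K_{jk}|\Big\}.$$

The standard Glasso takes the classical covariance for $S$. To resist cellwise outliers, Öllerer and Croux (2015), Tarr et al. (2016) and Loh and Tan (2018) estimate each entry of $S$ robustly from the two variables it involves.

Louvet et al. (2022) derive the influence function of $T_\lambda$ and use it to compare such plug-ins. For one $3\times3$ covariance matrix, they find that the Kendall and Spearman versions have similar bounded influence functions and efficiencies above 80%. They note that these numbers depend on $\Sigma$, because the Glasso is not equivariant. A user does not know $\Sigma$, but does see the selected graph. This leads to our question: *which graphs guarantee that a robust Glasso is efficient, whatever the values of the nonzero entries of $\Omega$?*

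Earlier work covers other situations. Croux and Dehon (2010) and Boudt et al. (2012) compute the efficiency of a single rank correlation. Amengual et al. (2020) compare Gaussian rank, Spearman and Pearson correlations and the regressions based on them. Vogel and Tyler (2014) treat affine equivariant plug-ins on arbitrary graphs, where two scalars determine the asymptotic covariance; pairwise plug-ins lack this equivariance. In the high-dimensional theory of Liu et al. (2012), the Kendall and Spearman plug-ins obtain similar guarantees. Raymaekers and Rousseeuw (2023) point out that pairwise plug-ins are likely to suffer under adversarial outliers, whereas our concern is clean data. We know of no earlier characterisation of the graphs on which a pairwise plug-in stays efficient.

We show that the answer is an excluded minor: $K_2$ for Quadrant, $K_3$ for Spearman, $K_4$ for Kendall, and none for the Gaussian rank. We then prove that $K_4$ is a barrier for every pairwise plug-in with bounded influence. Louvet et al. (2022) ask for the best efficiency attainable within the pairwise class under a bound on the gross-error sensitivity. For the worst case over ill-conditioned matrices, we determine the order of this trade-off.

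Section 2 defines the worst-case efficiency. Section 3 classifies the rank-based plug-ins, and Section 4 treats general pairwise plug-ins. Section 5 discusses the consequences. Appendix A contains the proofs, and Appendix B the influence functions they use.

## 2 Efficiency of the Glasso on a Graph

We first define the efficiency (Section 2.1), then the plug-ins to which it is applied (Section 2.2).

### 2.1 The Worst-Case Efficiency

Let $G$ be a graph on $\{1,\dots,p\}$. A *position* of $G$ is a pair $(j,k)$ that is diagonal or an edge. Let $\mathcal S_G$ be the space of symmetric matrices supported on these positions, and $P_G$ the projection onto it. The Gaussian graphical model is $\mathcal M(G)=\{\Sigma\succ0:\Sigma^{-1}\in\mathcal S_G\}$. For symmetric matrices, write $\langle A,B\rangle=\operatorname{tr}(AB)$ and $\|A\|_W=\|W^{1/2}AW^{1/2}\|_F$. For random variables, $\|\cdot\|_2$ is the $L^2$ norm.

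For $W\succ0$ and symmetric $\Delta$, let $L_{G,W}(\Delta)$ be the unique $Y\in\mathcal S_G$ with

$$P_G(WYW+\Delta)=0. \tag{1}$$

Let $\Psi(z)$ be the influence function of $S$ at $F=N(0,\Sigma)$. Theorem 1 of Louvet et al. (2022) gives the influence function of $T_\lambda$ as $L_{A,W}(\Psi(z))$, where $W=T_\lambda(F)^{-1}$ and $A$ is the graph of $T_\lambda(F)$. Like them, we take the second moment of this expression as the asymptotic variance. For the classical covariance, $\Psi(z)=zz^\top-\Sigma$.

For $\Sigma\in\mathcal M(G)$ and a position $(j,k)$ of $G$, define

$$\nu_{jk}=\mathbb E\big[L_{G,\Sigma}(XX^\top-\Sigma)_{jk}^2\big],\qquad \operatorname{eff}(S;G,\Sigma)=\min_{(j,k)}\frac{\nu_{jk}}{\mathbb E\big[L_{G,\Sigma}(\Psi(X))_{jk}^2\big]}.$$

We call $S$ *uniformly efficient on $G$* if

$$\operatorname{eff}^*(S;G):=\inf_{\Sigma\in\mathcal M(G)}\operatorname{eff}(S;G,\Sigma)>0.$$

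**Remark 1.** Suppose that $S(F)=\Sigma$. Then $T_\lambda(F)\to\Omega$ as $\lambda\downarrow0$. The path $\lambda\mapsto T_\lambda(F)$ is semialgebraic, so for small $\lambda$ its graph is a fixed graph $A$ containing the graph of $\Omega$. Hence $\operatorname{eff}(S;A,\Sigma)$ is the limit of the smallest entrywise efficiency of the robust Glasso relative to the standard one. It is also the efficiency of the unpenalised refit on $A$. Our positive results apply whenever the selected graph $A$ is of the stated type. Our negative results hold for every $A$ containing the true graph, and so for whichever graph is selected.

The following facts are used throughout.

**Lemma 1.** *Let $\Sigma\in\mathcal M(G)$ and let $(j,k)$ be a position of $G$. There is an $N\in\mathcal S_G$ such that, for all symmetric $\Delta$,*

$$P_G(\Sigma N\Sigma)=\tfrac12(e_je_k^\top+e_ke_j^\top),\qquad L_{G,\Sigma}(\Delta)_{jk}=-\langle N,\Delta\rangle,\qquad \nu_{jk}=2\|N\|_\Sigma^2.$$

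*Moreover,*

$$2\Omega_{jk}^2/p\le\nu_{jk}\le2\Omega_{jj}\Omega_{kk},\qquad L_{G,\Sigma}(\Delta)_{jk}^2\le\tfrac12\nu_{jk}\|\Delta\|_\Omega^2. \tag{2}$$

### 2.2 Pairwise Plug-ins

A plug-in is *pairwise* if $\Psi_{jk}(z)$ depends only on $(z_j,z_k)$, including when $j=k$. It is *regular* at $\Sigma$ if

$$\Psi_{jk}(X)-(X_jX_k-\Sigma_{jk})\ \text{ is orthogonal to all polynomials in $X$ of degree at most 2} \tag{3}$$

for all $j,k$. This is the differential form of Fisher consistency at the normal model (Hampel et al., 1986). The standardised gross-error sensitivity is

$$\gamma(S,\Sigma)=\max_{j,k}\ \sup_z|\Psi_{jk}(z)|\big/\sqrt{\Sigma_{jj}\Sigma_{kk}}.$$

The *rank-based plug-ins* are $S_{jk}=Q(F_j)Q(F_k)R(F_{jk})$. Here $Q$ is the $Q_n$ scale functional, and $R$ is the Fisher consistent version of the Quadrant, Spearman, Kendall or Gaussian rank correlation. When $\Sigma$ has unit diagonal, their influence function is

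$$\Psi(z)=\Delta(z)+D(z)\Sigma+\Sigma D(z),\qquad D(z)=\operatorname{diag}(s(z_1),\dots,s(z_p)). \tag{4}$$

The function $s$ is the influence function of $Q$ at $N(0,1)$, which is bounded (Rousseeuw and Croux, 1993). The matrix $\Delta(z)$ has zero diagonal and entries $\psi_{\Sigma_{jk}}(z_j,z_k)$, where $\psi_\rho$ is the influence function of $R$ at correlation $\rho$.

Rescaling the variables, and $\Psi$ with them, changes neither the efficiency, nor $\gamma$, nor (3). We therefore pass freely between covariance and correlation matrices.

## 3 Efficiency of Rank-Based Glasso Estimators

Section 3.1 states the classification. Sections 3.2 and 3.3 give the lemmas behind its positive and negative parts.

### 3.1 The Classification

A graph has a $K_4$ minor if and only if it contains four vertices joined pairwise by six internally disjoint paths (Diestel, 2017, Proposition 1.7.3). Trees, cycles and all series-parallel graphs have no such minor. The $3\times3$ grid has one.

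**Theorem 1.** *Let $G$ be a graph on $p$ vertices.*

*(a) The Quadrant plug-in is uniformly efficient on $G$ if and only if $G$ has no edges.*

*(b) The Spearman plug-in is uniformly efficient on $G$ if and only if $G$ is a forest.*

*(c) The Kendall plug-in is uniformly efficient on $G$ if and only if $G$ has no $K_4$ minor.*

*(d) The Gaussian rank plug-in is uniformly efficient on every $G$.*

*In each uniformly efficient case, $\operatorname{eff}^*(S;G)\ge c\,p^{-3}$ for an absolute constant $c>0$. In each other case, there are correlation matrices $R_\delta\in\mathcal M(G)$, with smallest eigenvalue of order $\delta\downarrow0$, such that for every graph $A\supseteq G$ the efficiency $\operatorname{eff}(S;A,R_\delta)$ is $O(\delta^{1/2})$ in (a) and $O(\delta^2)$ in (b) and (c).*

The example of Louvet et al. (2022) is a path on three vertices, where Spearman and Kendall are both uniformly efficient. Adding the third edge separates them. Over all $3\times3$ covariance matrices, Kendall's efficiency is bounded below and Spearman's is not. With four variables and the complete graph, neither is.

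**Remark 2.** If $\Sigma$ is a correlation matrix with smallest eigenvalue at least $\delta$, then $\|\Psi\|_\Omega\le p\gamma/\delta$. By (2), every plug-in has efficiency at least $2\delta^2/(p\gamma)^2$. The order $\delta^2$ in (b) and (c) is thus exact: when these plug-ins fail, they fail as fast as bounded influence allows. In both cases, all pairwise correlations in $R_\delta$ stay bounded away from $\pm1$, so no bivariate efficiency calculation reveals the loss.

### 3.2 Angles and Sign Probabilities

Suppose that $X_3$ is a positive linear combination of $X_1$ and $X_2$. Two observations ordered alike by $X_1$ and $X_2$ are then ordered in the same way by $X_3$. It follows that the transformed sample Kendall matrix is exactly singular, just like the sample covariance matrix. We need a quantitative version of this fact that survives on larger graphs.

Let $\Sigma$ be a correlation matrix, and write $\Sigma_{jk}=\cos\theta_{jk}$ with $\theta_{jk}\in(0,\pi)$. Then $\theta_{jk}/\pi$ is the probability that $X_j$ and $X_k$ differ in sign. For a set $J$ of two or three indices and a sign pattern $\epsilon$ on $J$, taken up to global sign, put

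$$\ell_{J,\epsilon}=\pi\,\mathbb P(\operatorname{sign}X_J=\pm\epsilon).$$

These are affine functions of the angles. For a pair they are $\theta$ and $\pi-\theta$. For a triple with angles $\theta_1,\theta_2,\theta_3$ and half-sum $t$, they are $\pi-t$, $t-\theta_1$, $t-\theta_2$ and $t-\theta_3$. The same affine relations link pattern probabilities to pairwise disagreement probabilities for *any* random sign vector. We write $\dot\ell$ for the linear part of $\ell$. The classical formula for a Gram determinant reads

$$\det\Sigma_J=c_J\prod_\epsilon\sin\ell_{J,\epsilon},\qquad c_J=1\text{ for pairs},\quad c_J=4\text{ for triples}. \tag{5}$$

Angles were used in the positive semidefinite completion problem by Barrett et al. (1993) and Laurent (1997). Laurent showed that the edge angles of correlation matrices, divided by $\pi$, fill the cut polytope of $G$ exactly when $G$ has no $K_4$ minor. Her theorem is the geometric counterpart of Theorem 1(c). It compares two sets, whereas we need to control derivatives uniformly up to their boundary.

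The next lemma shows that sign probabilities have bounded *relative* error, however small they are.

**Lemma 2.** *Let $d\le3$ and let $Z,Z'$ be independent $N(0,I_d)$. Let $\mathcal C\subseteq\mathbb R^d$ be a Borel set invariant under positive scaling, and $q=\mathbb P(Z\in\mathcal C)$. For an absolute constant $C$:*

*(a) for symmetric $E$, the derivative of $N(0,I+tE)(\mathcal C)$ at $t=0$ is at most $C\|E\|_F\sin(\pi q)$ in absolute value;*

*(b) $\|\mathbb P(Z-Z'\in\mathcal C\mid Z)-q\|_2\le C\sin(\pi q)$.*

Such relative errors control the precision matrix on any subgraph of a chordal graph with small cliques.

**Lemma 3.** *Let $H\supseteq G$ be a chordal graph whose cliques have at most three vertices, and let $\Sigma\in\mathcal M(G)$ be a correlation matrix. For $v\in\mathbb R^{E(H)}$, let $\Delta_v\in\mathcal S_H$ have zero diagonal and entries $-v_e\sin\theta_e$. Suppose that $v$ is random and that*

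$$\|\dot\ell_{J,\epsilon}(v)\|_2\le M\sin\ell_{J,\epsilon} \tag{6}$$

*for all cliques $J$ of $H$ of size two or three and all $\epsilon$. Then, at every position of $G$ and for an absolute constant $C$,*

$$\mathbb E\big[L_{G,\Sigma}(\Delta_v)_{jk}^2\big]\le CM^2p^3\,\nu_{jk}.$$

### 3.3 Nearly Singular Models

All negative results use one family of models. For a nonzero positive semidefinite $B\in\mathcal S_G$, put

$$\Sigma_\delta=(I+B/\delta)^{-1}\in\mathcal M(G),\qquad 0<\delta\le1. \tag{7}$$

As $\delta\downarrow0$, this matrix decreases to the orthogonal projection $\Pi$ onto $\ker B$. Its smallest eigenvalue is of order $\delta$, and the operator norm of $\Sigma_\delta B$ is at most $\delta$.

**Lemma 4.** *There is a constant $C$, depending only on $B$, such that for every plug-in and every graph $A\supseteq G$,*

$$\operatorname{eff}(S;A,\Sigma_\delta)\cdot\mathbb E\langle B,\Psi(X)\rangle^2\le C\delta^2,\qquad X\sim N(0,\Sigma_\delta).$$

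An efficient plug-in must therefore make $\langle B,\Psi\rangle$ nearly vanish on $\ker B$. For a pairwise plug-in, this is a functional equation among functions of two variables.

## 4 The Price of a Bounded Influence Function

On a graph with a $K_4$ minor, this equation has no bounded solution compatible with (3). The next theorem quantifies the obstruction. It assumes no equivariance and no smoothness. The plug-in may use a different estimator for each pair, and may even be tuned to $R_\delta$.

**Theorem 2.** *Let $G$ have a $K_4$ minor. There are a constant $C$ and correlation matrices $R_\delta\in\mathcal M(G)$, $0<\delta\le1$, with smallest eigenvalue in $[\delta/C,C\delta]$ and off-diagonal entries at most $1-1/C$ in absolute value, for which the following holds. If $S$ is pairwise and regular at $R_\delta$, and $\gamma=\gamma(S,R_\delta)$, then for every graph $A\supseteq G$,*

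$$\operatorname{eff}(S;A,R_\delta)\le C\min\big\{e^{C\gamma}\delta,\ e^{C\gamma^2}\delta^2\big\}.$$

Together with Theorem 1(c), this makes Kendall's correlation optimal in a precise sense. If any regular pairwise plug-in with $\sup_\Sigma\gamma(S,\Sigma)<\infty$ is uniformly efficient on a graph, then so is the Kendall plug-in.

The exponential dependence on $\gamma$ cannot be avoided. For $b\ge1$, let $\sigma_b(U)$ be the Huber M-scale defined by

$$\mathbb E\min\{(U-\operatorname{med}U)^2/\sigma_b^2,\,b\}=\mathbb E\min\{Z^2,b\},\qquad Z\sim N(0,1).$$

Let $S^b$ be the plug-in of Gnanadesikan and Kettenring (1972) based on this scale:

$$S^b_{jj}=\sigma_b^2(X_j),\qquad S^b_{jk}=\tfrac14\big(\sigma_b^2(X_j+X_k)-\sigma_b^2(X_j-X_k)\big).$$

**Theorem 3.** *Let $G$ be any graph, and let $\Sigma\in\mathcal M(G)$ be a correlation matrix with smallest eigenvalue at least $\delta$. Then $S^b$ is pairwise and regular at $\Sigma$. For an absolute constant $C$,*

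$$\gamma(S^b,\Sigma)\le Cb,\qquad \operatorname{eff}(S^b;G,\Sigma)\ge\big(1+Cp^2e^{-b/4}\delta^{-2}\big)^{-1}.$$

Taking $b=8\log(1/\delta)+O(1)$ matches the first bound of Theorem 2 and gives the following.

**Corollary 1.** *Fix a graph $G$ with a $K_4$ minor and a target efficiency $e_0\in(0,1)$. Let $\gamma^*(\delta)$ be the infimum of those $\gamma$ for which some regular pairwise plug-in has sensitivity at most $\gamma$ and efficiency at least $e_0$ at all correlation matrices in $\mathcal M(G)$ with smallest eigenvalue at least $\delta$. Then $\gamma^*(\delta)\asymp\log(1/\delta)$ as $\delta\downarrow0$.*

## 5 Conclusion

The worst-case efficiency of a rank-based Glasso is governed by its graph. The Spearman and Kendall plug-ins look alike in bivariate comparisons, but Spearman's can lose all its efficiency on any cycle, and Kendall's only when a $K_4$ minor is present. Beyond that point, no regular pairwise plug-in combines bounded influence with uniform efficiency.

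Of the bounded rank-based plug-ins, Kendall's is therefore the safest choice when near collinearity is possible. For ill-conditioned data on a richer graph, the Gaussian rank correlation, or a Huber plug-in whose cutoff grows with the logarithm of the condition number, keeps the efficiency at a cost in robustness.

Our results concern individual entries at the normal model, in the limit of a small penalty. We have not optimised the constants or the factor $p^{-3}$. It would be interesting to find the sharp dependence on $p$ and on the degrees, and the excluded minors for plug-ins that use three variables at a time.

## Appendix A: Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. In arguments involving (7) they may depend on $B$ and $p$. Elsewhere they are absolute.

**Proof of Lemma 1.** Give $\mathcal S_G$ the inner product $\operatorname{tr}(Y\Sigma Y'\Sigma)$, and let $N$ represent the functional $Y\mapsto Y_{jk}$. Thus $\langle\Sigma N\Sigma,Y\rangle=Y_{jk}$ for all $Y\in\mathcal S_G$, which is the first identity. Pairing (1) with $N$ gives the second. The third follows from $\operatorname{Var}(X^\top NX)=2\|N\|_\Sigma^2$.

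Next, $\|N\|_\Sigma=\max\{|Y_{jk}|:Y\in\mathcal S_G,\ \|Y\|_\Sigma\le1\}$. The choice $Y=\Omega/\sqrt p$ gives the lower bound on $\nu_{jk}$. The inequality $|Y_{jk}|\le\sqrt{\Omega_{jj}\Omega_{kk}}\,\|Y\|_\Sigma$ gives the upper bound. Finally, $|\langle N,\Delta\rangle|\le\|N\|_\Sigma\|\Delta\|_\Omega$. ∎

**Proof of Lemma 2.** Passing to the complement of $\mathcal C$ only changes the sign of the two quantities. We may therefore assume $q\le1/2$, so that $2q\le\sin(\pi q)$.

(a) The derivative equals $\frac12\mathbb E[1_{\mathcal C}(Z)(Z^\top EZ-\operatorname{tr}E)]$. The length of $Z$ is independent of its direction, so $\mathbb E[1_{\mathcal C}(Z)|Z|^2]=dq$. The derivative is thus at most $dq\|E\|_F$ in absolute value.

(b) The conditional probability has mean $q$. With a third independent copy $Z''$, its second moment is $\mathbb P(Z-Z'\in\mathcal C,\ Z-Z''\in\mathcal C)$. The covariance matrix of $(Z-Z',Z-Z'')$ has eigenvalues 3 and 1, each with multiplicity $d$. The density of this vector is therefore at most $3^{d/2}$ times that of $N(0,3I_{2d})$. By scale invariance of $\mathcal C$, the second moment is at most $3^{d/2}q^2$. ∎

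**Proof of Lemma 3.** *Step 1: the chordal model.* Number the vertices so that the earlier neighbours in $H$ of each vertex $i$ form a clique $I_i$. Put $J_i=I_i\cup\{i\}$, so that $|J_i|\le3$. For $\vartheta\in\mathbb R^{E(H)}$ near $\theta$ and a clique $J$, let $R_J$ be the matrix with unit diagonal and entries $\cos\vartheta_e$. Define

$$f(\vartheta)=\sum_i\big(\log\det R_{J_i}-\log\det R_{I_i}\big),\qquad K(\vartheta)=\sum_i\big([R_{J_i}^{-1}]-[R_{I_i}^{-1}]\big),$$

where $[\cdot]$ pads with zeros and empty sets contribute nothing.

The matrix $K(\vartheta)$ is the unique positive definite element of $\mathcal S_H$ whose inverse has unit diagonal and entries $\cos\vartheta_e$ on $E(H)$ (Lauritzen, 1996, Section 5.3). In particular $K(\theta)=\Omega$. Differentiating this characterisation and comparing with (1) shows that the derivative of $K$ at $\theta$ in direction $v$ is $Y^H:=L_{H,\Sigma}(\Delta_v)$.

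Direct differentiation gives $\partial f/\partial\vartheta_e=-2K_e(\vartheta)\sin\vartheta_e$. Differentiating once more, the Hessian of $f$ at $\theta$ satisfies

$$f''(v,w)=\langle Y^H,\Delta_w\rangle-2\sum_{e\in E(G)}\Omega_e\cos\theta_e\,v_ew_e. \tag{8}$$

The sum runs only over $E(G)$ because $\Omega\in\mathcal S_G$.

*Step 2: a bound on the Hessian.* Let $\Gamma$ be a fixed symmetric matrix with zero diagonal, and define $w$ by $\Delta_w=P_H\Gamma$. Then $w$ is the derivative at $t=0$ of the angles of $\Sigma+t\Gamma$. Hence

$$\dot\ell_{J,\epsilon}(w)=\pi\,\frac{d}{dt}\Big|_{t=0}\mathbb P_{\Sigma+t\Gamma}(\operatorname{sign}X_J=\pm\epsilon).$$

Apply Lemma 2(a) to the whitened vector $\Sigma_J^{-1/2}X_J$, with $E=\Sigma_J^{-1/2}\Gamma_J\Sigma_J^{-1/2}$. We have $E=O\,\Omega^{1/2}\Gamma\Omega^{1/2}O^\top$, where $O=\Sigma_J^{-1/2}(\Sigma^{1/2})_{J\cdot}$ has orthonormal rows. So $\|E\|_F\le\|\Gamma\|_\Omega$, and

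$$|\dot\ell_{J,\epsilon}(w)|\le C\|\Gamma\|_\Omega\sin\ell_{J,\epsilon}.$$

By (5), $f$ is a constant plus a signed sum of at most $6p$ terms $\log\sin\ell$. Each has Hessian $-\dot\ell(v)\dot\ell(w)/\sin^2\ell$. With (6), this gives

$$\|f''(v,w)\|_2\le CMp\,\|\Gamma\|_\Omega. \tag{9}$$

*Step 3: back to $G$.* Let $Y=L_{G,\Sigma}(\Delta_v)$, fix a position $(j,k)$ of $G$, and take $N$ from Lemma 1. Since $N\in\mathcal S_G\subseteq\mathcal S_H$, equation (1) for $H$ gives

$$Y_{jk}=-\langle N,\Delta_v\rangle=\langle Y^H,\Sigma N\Sigma\rangle. \tag{10}$$

Suppose first that $e=\{j,k\}$ is an edge, and take $\Gamma=\Sigma N\Sigma$. By Lemma 1, $\Gamma$ has zero diagonal and $\|\Gamma\|_\Omega=\sqrt{\nu_{jk}/2}$. The associated $w$ has $w_e=-1/(2\sin\theta_e)$ and vanishes on the other edges of $G$. Equations (8) and (10) give

$$Y_{jk}=f''(v,w)-\Omega_{jk}\,v_e\cot\theta_e.$$

By (9), and by (6) for $J=e$, we get $\|Y_{jk}\|_2\le CMp\sqrt{\nu_{jk}}+M|\Omega_{jk}|$. Now use $\Omega_{jk}^2\le p\nu_{jk}/2$.

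Suppose next that $j=k$, and take $\Gamma=\Sigma N\Sigma-e_je_j^\top$. Then $P_G\Gamma=0$, and $\|\Gamma\|_\Omega\le\sqrt{\nu_{jj}/2}+\Omega_{jj}\le2\Omega_{jj}$. The associated $w$ vanishes on $E(G)$, so (8) and (10) give

$$Y_{jj}=Y^H_{jj}+f''(v,w).$$

The entry $K_{jj}$ is a signed sum of at most $2p$ terms $(R_J^{-1})_{jj}=\det R_{J\setminus j}/\det R_J$. At $\theta$, each term equals $1/\operatorname{Var}(X_j\mid X_{J\setminus j})$, which is at most $\Omega_{jj}$. By (5), its logarithmic derivative is a signed sum of at most six terms $\dot\ell(v)\cot\ell$. Hence $\|Y^H_{jj}\|_2\le CMp\,\Omega_{jj}$. With (9), we obtain $\|Y_{jj}\|_2\le CMp\,\Omega_{jj}\le CMp^{3/2}\sqrt{\nu_{jj}}$. ∎

**Proof of Lemma 4.** Write $\Sigma=\Sigma_\delta$ and $Y=L_{A,\Sigma}(\Psi(X))$. Since $B\in\mathcal S_A$, equation (1) gives $\langle B,\Psi(X)\rangle=-\langle\Sigma B\Sigma,Y\rangle$. A nonzero eigenvalue $\mu$ of $B$ corresponds to the eigenvalue $\delta^2\mu/(\delta+\mu)^2\le\delta^2/\mu$ of $\Sigma B\Sigma$. Therefore

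$$\mathbb E\langle B,\Psi(X)\rangle^2\le C\delta^4\,\mathbb E\|Y\|_F^2.$$

At each position of $A$, (2) gives $\operatorname{eff}(S;A,\Sigma)\,\mathbb EY_{jk}^2\le\nu_{jk}\le C\delta^{-2}$. Sum over the positions. ∎

**Proof of Theorem 2.** *Step 1: the model.* Let $1,2,3,4$ be vertices of $G$ joined by internally disjoint paths $P_{jk}$, $j<k$. Write $P_{jk}=(a_0,\dots,a_m)$ with $a_0=j$ and $a_m=k$, where $m\ge1$ depends on the path. For $y\in\mathbb R^p$, put $\tilde y_i=y_{a_i}$ for $i<m$ and $\tilde y_m=-y_k$. Define $B\in\mathcal S_G$ by

$$y^\top By=\sum_{j<k}q_{jk}(y)-2\sum_{j=1}^4y_j^2,\qquad q_{jk}(y)=m\sum_{i=1}^m(\tilde y_i-\tilde y_{i-1})^2.$$

Define a linear map $h:\mathbb R^4\to\mathbb R^p$ as follows. At the four branch vertices, $h(x)_j=x_j$. At interior vertices of $P_{jk}$, $h(x)_{a_i}=(1-i/m)x_j-(i/m)x_k$. Off the paths, $h(x)$ is zero.

By Cauchy–Schwarz, $q_{jk}(y)\ge(y_j+y_k)^2$, with equality exactly when $y$ agrees with $h(y_1,\dots,y_4)$ on $P_{jk}$. Since $\sum_{j<k}(y_j+y_k)^2-2\sum_jy_j^2=(y_1+\dots+y_4)^2$, the matrix $B$ is positive semidefinite and

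$$h(x)^\top Bh(x)=(x_1+x_2+x_3+x_4)^2.$$

Let $\mathcal H=\{x\in\mathbb R^4:\sum_jx_j=0\}$. Then $\ker B$ is the direct sum of $h(\mathcal H)$ and the coordinate space off the paths.

Any two distinct coordinates are linearly independent on $\ker B$. Indeed, for vertices on the paths, the forms $x\mapsto h(x)_a$ are pairwise non-proportional. Each has one nonzero coefficient, or two of opposite signs. No combination of two of them can then be a nonzero multiple of $\sum_jx_j$.

Take $\Sigma_\delta$ from (7). Since $\Pi\preceq\Sigma_\delta\preceq I$, all its $2\times2$ principal submatrices have eigenvalues in $[c,1]$. Its correlation matrix $R_\delta$ therefore has the stated properties. By rescaling, we work at $\Sigma=\Sigma_\delta$, where $|\Psi_{ab}|\le\gamma$ for all $a,b$. Put $\eta=\|\langle B,\Psi(X)\rangle\|_2$. By Lemma 4, it suffices to show that

$$\eta\ge c\,e^{-C\gamma^2}\qquad\text{and}\qquad\eta\ge c\,\delta^{1/2}e^{-C\gamma}. \tag{11}$$

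*Step 2: smoothing.* Define $g(x)=\mathbb E\langle B,\Psi(X+h(x))\rangle$ for $x\in\mathbb R^4$. With $Z=\Omega^{1/2}X$ and $\xi=\Omega^{1/2}h(x)$, a change of measure gives

$$g(x)=\mathbb E\big[\langle B,\Psi(X)\rangle\,e^{\xi^\top Z-|\xi|^2/2}\big].$$

By Cauchy–Schwarz, the derivatives of order at most three of the right side with respect to $\xi$ are bounded by $C\eta\,e^{C|\xi|^2}$. Also $|\xi|^2=|h(x)|^2+(\sum_jx_j)^2/\delta$. So for $x\in\mathcal H$, and directions $u_1,\dots,u_r$ of length at most 2 with $r\le3$,

$$|\partial_{u_1}\cdots\partial_{u_r}g(x)|\le C\eta\,\delta^{-n/2}e^{C|x|^2}, \tag{12}$$

where $n$ is the number of the $u_i$ that lie outside $\mathcal H$.

Because $S$ is pairwise,

$$g(x)=\sum_{j<k}g_{jk}(x_j,x_k)+\sum_jg_j(x_j).$$

Here $g_{jk}$ collects the terms $B_{ab}\,\mathbb E\Psi_{ab}(X+h(x))$ belonging to the edges and interior vertices of $P_{jk}$. Each such term is a bounded function of at most two variables, convolved with a Gaussian density whose covariance is at least $cI$. Thus $g_{jk}$ is smooth and

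$$|g_{jk}|+|\nabla g_{jk}|\le C\gamma\quad\text{on }\mathbb R^2. \tag{13}$$

The Hessian at $y=0$ of $y\mapsto\mathbb E\Psi_{ab}(X+y)$ is the expectation of $\Psi_{ab}(X)$ times polynomials of degree two. By (3), it equals the Hessian of $y_ay_b$. So, apart from multiples of $x_j^2$ and $x_k^2$, the quadratic Taylor term of $g_{jk}$ is $q_{jk}(h(x))=(x_j+x_k)^2$. Writing $d_{jk}$ for the mixed second derivative of $g_{jk}$, we have

$$d_{jk}(0,0)=2. \tag{14}$$

We now isolate terms of $g$ by differentiating along directions that annihilate the others. This device is familiar from the study of ridge functions (Diaconis and Shahshahani, 1984).

*Step 3: the first bound.* Let $\phi(s,t)$ be the value of $(\partial_1-\partial_3)(\partial_2-\partial_4)g$ at $(s,-s,t,-t)\in\mathcal H$. The operator annihilates $g_{13}$, $g_{24}$ and all $g_j$, so

$$\phi(s,t)=d_{12}(s,-s)+d_{34}(t,-t)-r(s,t),\qquad r(s,t)=d_{14}(s,-t)+d_{23}(-s,t).$$

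By (14),

$$\phi(s,0)+\phi(0,t)-\phi(s,t)=4-r(s,0)-r(0,t)+r(s,t).$$

Average this identity over $[0,T]^2$. By (13), $r$ is the $s$-derivative of a function bounded by $C\gamma$, and also the $t$-derivative of such a function. Each of the three $r$-terms thus has average at most $C\gamma/T$ in absolute value. Take $T$ to be a large enough constant multiple of $\gamma$. The average of the right side is then at least 2. By (12) with $n=0$, the left side is at most $C\eta\,e^{CT^2}$. This proves the first inequality in (11).

*Step 4: the second bound.* The operators $\partial_1(\partial_2-\partial_3)(\partial_2-\partial_4)$ and $\partial_2(\partial_1-\partial_3)(\partial_1-\partial_4)$ annihilate every summand of $g$ except $g_{12}$. They map $g_{12}$ to the two partial derivatives of $d_{12}$. Apply (12) with $n=1$ at $(s,t,-s-t,0)$, and integrate from the origin using (14):

$$|d_{12}(s,t)-2|\le CT\eta\,\delta^{-1/2}e^{CT^2}\quad\text{on }[0,T]^2. \tag{15}$$

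On the other hand, (13) gives a constant $C_0$ with

$$\int_{[0,T]^2}d_{12}=g_{12}(T,T)-g_{12}(T,0)-g_{12}(0,T)+g_{12}(0,0)\le C_0\gamma.$$

Choose $T^2=2C_0\gamma$. Then $d_{12}\le1/2$ somewhere in the square, so the right side of (15) exceeds 1. This proves the second inequality in (11). ∎

**Proof of Theorem 1.** *Positive parts.* Let $\Sigma\in\mathcal M(G)$ have unit diagonal. For any diagonal matrix $D$, we have $D\Omega+\Omega D\in\mathcal S_G$, and hence

$$L_{G,\Sigma}(D\Sigma+\Sigma D)=-(D\Omega+\Omega D). \tag{16}$$

If the entries of $D$ have $L^2$ norm at most $C$, then by (2) the $(j,k)$ entry of (16) has second moment at most $C\Omega_{jk}^2\le Cp\,\nu_{jk}$. This handles the scale term in (4), and settles graphs without edges.

For the Gaussian rank, (4) and (19) give $\Psi(z)=zz^\top-\Sigma+D'\Sigma+\Sigma D'$, where $D'=\operatorname{diag}(s(z_j)-(z_j^2-1)/2)$. Thus (16) proves (d).

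For Spearman on a forest, apply Lemma 3 with $H=G$ and $v_e=-\Delta(X)_e/\sin\theta_e$. There are no triangles, and on edges (6) follows from (22).

For Kendall, let $G$ have no $K_4$ minor. Edge-maximal graphs with this property on at least three vertices are built by gluing triangles along edges (Diestel, 2017, Proposition 7.3.1). So $G$ lies in a graph $H$ as in Lemma 3. By (20), $P_H\Delta(z)=\Delta_{v(z)}$, where $v(z)/(2\pi)$ is the difference between the disagreement probabilities of $\operatorname{sign}(z-X')$ and those of $\operatorname{sign}X'$. Here $X'$ is an independent copy of $X$. The affine relations of Section 3.2 hold for both sign vectors, so

$$\dot\ell_{J,\epsilon}(v(z))=2\pi\big\{\mathbb P(\operatorname{sign}(z-X')_J=\pm\epsilon)-\ell_{J,\epsilon}/\pi\big\}.$$

Lemma 2(b), applied after whitening $X_J$, gives (6) for $v(X)$ with an absolute constant $M$. Lemma 3 completes the positive parts.

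*Negative parts.* The Kendall plug-in is regular and has $\gamma\le C$ (Appendix B), so Theorem 2 gives (c). For (a) and (b) we use Lemma 4. The scale term contributes $2\operatorname{tr}(D\Sigma_\delta B)=O(\delta)$ to $\langle B,\Psi\rangle$, so it remains to examine the correlation term.

For (a), let $\{1,2\}$ be an edge and $y^\top By=(y_1-y_2)^2$. The variances of $X_1$ and $X_2$ lie in $[1/2,1]$, and their correlation is $1/(1+\delta)$. Thus $\theta_{12}\asymp\delta^{1/2}$. By (18), the correlation term has second moment of order $\theta_{12}^3\asymp\delta^{3/2}$. Lemma 4 gives efficiency $O(\delta^{1/2})$.

For (b), let $1,\dots,m$ be a cycle of $G$. With the convention $y_{m+1}=-y_1$, put

$$y^\top By=2\cos(\pi/m)\sum_{j=1}^my_j^2-2\sum_{j=1}^my_jy_{j+1}.$$

On the cycle, $B$ has eigenvalues $2\cos(\pi/m)-2\cos((2i+1)\pi/m)\ge0$ for $0\le i<m$. Its kernel there is spanned by $(\cos(j\pi/m))_j$ and $(\sin(j\pi/m))_j$. As $\delta\downarrow0$, the variances on the cycle tend to $2/m$, and the standardised variables converge in law to

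$$U_j=Z_1\cos(j\pi/m)+Z_2\sin(j\pi/m),\qquad Z\sim N(0,I_2).$$

Note that $U_{m+1}=-U_1$. The Spearman influence function is bounded, is continuous in $(\rho,x,y)$, and satisfies $\psi_{-\rho}(x,-y)=-\psi_\rho(x,y)$. Hence, with $\rho=\cos(\pi/m)$,

$$\mathbb E\langle B,\Psi(X)\rangle^2\longrightarrow(4/m)^2\,\mathbb E\,\zeta(Z)^2,\qquad\zeta(Z)=\sum_{j=1}^m\psi_\rho(U_j,U_{j+1}).$$

We claim that the continuous function $\zeta$ is not identically zero. Let $Z$ tend to infinity along a ray on which no $U_j$ vanishes. The sequence $U_1,\dots,U_{m+1}$ samples half a period of a sinusoid, so it changes sign exactly once. By (23), $\zeta$ tends to a positive multiple of

$$m-2-m\rho_S=\frac{2m}{\pi}\big(\arcsin\rho-3\arcsin(\rho/2)\big).$$

The expression in parentheses vanishes at $\rho=0$ and $\rho=1$. It decreases for $\rho^2<5/8$ and increases afterwards, so it is negative on $(0,1)$. This proves the claim. Thus $\mathbb E\zeta(Z)^2>0$, and Lemma 4 gives efficiency $O(\delta^2)$. ∎

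**Proof of Theorem 3.** Let $Z\sim N(0,1)$ and $\alpha=\mathbb E[Z^21\{Z^2\le b\}]$, so that $\alpha\ge c$. The influence function of $\sigma_b^2$ at $N(0,1)$ is

$$\chi(x)=\big(\min\{x^2,b\}-\mathbb E\min\{Z^2,b\}\big)/\alpha,$$

where the median contributes nothing by symmetry (Hampel et al., 1986). Thus $|\chi|\le Cb$. The function $\chi$ is even and centred, and $\mathbb E[\chi(Z)(Z^2-1)]=\mathbb E[Z\chi'(Z)]=2$. So $r(x)=\chi(x)-(x^2-1)$ is orthogonal to all polynomials of degree at most two. Moreover,

$$r(x)=(\alpha^{-1}-1)(x^2-1)-\alpha^{-1}\big\{(x^2-b)_+-\mathbb E(Z^2-b)_+\big\}.$$

Both $1-\alpha$ and $\mathbb E(Z^2-b)_+^2$ are at most $Ce^{-b/4}$, and hence so is $\mathbb Er(Z)^2$.

We have $\Psi_{jj}(z)=\chi(z_j)$. For $j\neq k$, with $\sigma_\pm^2=2\pm2\Sigma_{jk}$,

$$\Psi_{jk}(z)=\tfrac14\Big\{\sigma_+^2\,\chi\Big(\frac{z_j+z_k}{\sigma_+}\Big)-\sigma_-^2\,\chi\Big(\frac{z_j-z_k}{\sigma_-}\Big)\Big\}.$$

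This gives $\gamma\le Cb$. Replacing $\chi$ by $x^2-1$ in these formulas gives $zz^\top-\Sigma$. The entries of $E=\Psi(X)-(XX^\top-\Sigma)$ are therefore given by the same formulas with $r$ in place of $\chi$. The conditional expectation of a quadratic polynomial in $X$, given one linear form, is a polynomial of degree at most two in that form. So (3) holds. Also $\mathbb E\|E\|_F^2\le Cp^2e^{-b/4}$. By orthogonality and (2),

$$\mathbb E\big[L_{G,\Sigma}(\Psi(X))_{jk}^2\big]=\nu_{jk}+\mathbb E\big[L_{G,\Sigma}(E)_{jk}^2\big]\le\nu_{jk}\big(1+\tfrac12\delta^{-2}\,\mathbb E\|E\|_F^2\big). \tag{17}$$

This is the stated bound. ∎

## Appendix B: Influence Functions of the Correlation Estimators

Let $(X,Y)$ be standard bivariate normal with correlation $\rho=\cos\theta$. The influence functions below are those of Croux and Dehon (2010) and Boudt et al. (2012), rearranged for our purposes.

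**Quadrant.** We have $\psi_\rho(x,y)=\frac\pi2\sin\theta\,\{\operatorname{sign}(xy)-1+2\theta/\pi\}$. Hence

$$\mathbb E\psi_\rho(X,Y)^2=\theta(\pi-\theta)\sin^2\theta. \tag{18}$$

**Gaussian rank.** At the normal model, the influence function is that of the Pearson correlation:

$$\psi_\rho(x,y)=xy-\rho(x^2+y^2)/2. \tag{19}$$

**Kendall.** The consistent version $\sin(\pi\tau/2)$ is the cosine of $\pi$ times the probability of discordance. Hence

$$\psi_\rho(x,y)=-2\pi\sin\theta\,\big\{\mathbb P\big((x-X)(y-Y)<0\big)-\theta/\pi\big\}. \tag{20}$$

In particular, $\gamma\le2\pi+2\sup|s|$ at every $\Sigma$.

To verify (3), note that $\tau$ is the expectation of a bounded kernel of two independent observations, and that $Q$ is defined implicitly through such an expectation. Along a smooth family of normal distributions, the derivative of $S_{jk}$ is therefore the covariance of $\Psi_{jk}$ with the score. By Fisher consistency, it equals the corresponding derivative of the classical covariance. The scores span the centred polynomials of degree at most two, and both influence functions are centred. This gives (3).

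**Spearman.** Let $\rho_S=\frac6\pi\arcsin(\rho/2)$. Put $U=\Phi(X)$, $V=\Phi(Y)$, $u=\Phi(x)$ and $v=\Phi(y)$. Then $\psi_\rho=\frac\pi3\cos(\pi\rho_S/6)\,\iota$, where

$$\iota(x,y)=12\big\{uv+\mathbb E[U1\{V\ge v\}]+\mathbb E[V1\{U\ge u\}]\big\}-3\rho_S-9.$$

Substituting $\mathbb E[U1\{U\ge u\}]=(1-u^2)/2$, and likewise for $V$, gives

$$\iota(x,y)=3(1-\rho_S)-6(u-v)^2+12\,\mathbb E\big[(U-V)(1\{Y\ge y\}-1\{X\ge x\})\big]. \tag{21}$$

Suppose $\rho\ge0$, and let $W=X-Y$. Then $|U-V|\le|W|$ and $1-\rho_S=6\,\mathbb E(U-V)^2\le6\,\mathbb EW^2$. The variable $(X+Y)/2$ is independent of $W$ and has density at most 1. Given $W$, the two indicators in (21) therefore differ with probability at most $|x-y-W|$. It follows that $|\iota(x,y)|\le C\{\mathbb EW^2+(x-y)^2\}$. Since $\mathbb EW^2=2(1-\rho)$, and the case $\rho<0$ follows by symmetry,

$$\|\psi_\rho(X,Y)\|_2\le C(1-|\rho|)\le C\sin^2\theta. \tag{22}$$

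Finally, let $|x|,|y|\to\infty$ with fixed signs. The expectation in (21) tends to zero because $\mathbb E(U-V)=0$. Therefore

$$\iota(x,y)\longrightarrow3\{\operatorname{sign}(xy)-\rho_S\}. \tag{23}$$
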